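# The limits of global convergence of the self-consistent-field iteration for the sum of the trace ratio

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhang and Li proved that the self-consistent-field (SCF) iteration for maximizing
$$\frac{\operatorname{tr}(V^\top AV)}{\operatorname{tr}(V^\top BV)}+\operatorname{tr}(V^\top CV),\qquad V\in\mathbb R^{m\times\ell},\quad V^\top V=I_\ell,$$
is globally convergent for every $A$ when $C=\eta B$ with $\eta>0$. We prove a converse. Let $m\ge3$, and suppose that $B$ is not a multiple of $I$ and that $C$ is not of the form $\eta B+\xi I$ with $\eta\ge0$. Then, for a nonempty open set of matrices $A$, the iteration tends to a two-cycle from almost every starting point, although the self-consistent solution is unique and nondegenerate. On this set, every constant level shift either leaves the solution unstable or makes a point that is not self-consistent attracting. For every pair $(B,C)$ and all $1\le\ell<m$, we also determine the smallest normalized level shift that drives the residual to zero for every $A$ and every starting point.

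**Keywords** trace ratio, Stiefel manifold, self-consistent-field iteration, global convergence, level shift, spectral spread

**MSC(2010)** 65F15, 65H17, 90C26, 15A18

## 1 Introduction

We consider the maximization problem
$$\max_{V^\top V=I_\ell}\left\{\frac{\operatorname{tr}(V^\top AV)}{\operatorname{tr}(V^\top BV)}+\operatorname{tr}(V^\top CV)\right\},\tag{1.1}$$
in which $A,B,C\in\mathbb R^{m\times m}$ are symmetric, $B$ is positive definite, and $1\le\ell<m$. Zhang and Li [18, Theorem 4.1] showed that every global maximizer $V$ is *self-consistent*: it spans an eigenspace, for the $\ell$ largest eigenvalues, of
$$E(V)=\frac{A}{\operatorname{tr}(V^\top BV)}-\frac{\operatorname{tr}(V^\top AV)}{[\operatorname{tr}(V^\top BV)]^2}\,B+C.$$
In [19] they studied the SCF iteration, which replaces $V$ by such an eigenbasis of $E(V)$. Their Theorem 4.3 says that if $C=\eta B$ with $\eta>0$, then for every $A$ and every starting point the objective is nondecreasing and all accumulation points are self-consistent. The case $C=0$ had been treated in [20]. They also gave one $3\times3$ problem on which the iteration oscillates, and asked for modifications that ensure global convergence.

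Later work has supplied further sufficient conditions. Global convergence holds when an eigenvalue gap dominates a Lipschitz constant [4], for monotone problems [2], and for convex compositions of atomic functions [11]. It is pointed out in [11] that (1.1) lies outside the last class. The exact local rate is found in [1]. Level shifting [14] gives convergence once the shift is large enough: see [6, 10] for the Hartree–Fock equations, [1, 12] for local results, and [17] for a trust-region version for (1.1) with $\ell=1$. Oscillation is analyzed for other models in [6, 16]. To our knowledge, it has not been determined which pairs $(B,C)$ admit a theorem like [19, Theorem 4.3], or exactly how large a shift a given pair needs.

We answer both questions. Call $(B,C)$ *aligned* if
$$B\in\mathbb RI\qquad\text{or}\qquad C=\eta B+\xi I\quad\text{for some }\eta\ge0,\ \xi\in\mathbb R.$$
These are the known cases, since the first makes (1.1) a linear eigenvalue problem and the term $\xi I$ only adds a constant to the objective.

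Theorem 5.6 shows that for $m\ge3$ every other pair fails. There is a nonempty open set of $A$ on which almost every starting point leads to a two-cycle. On that set no constant shift, even one chosen with knowledge of $A$, makes the solution attracting without also making a non-self-consistent point attracting.

Theorem 4.2 measures the failure. With $p=\min\{\ell,m-\ell\}$, put
$$\sigma_*=\inf_{\eta>0}\ \frac1{4\eta}\sum_{i=1}^{p}\big[\lambda_i(C-\eta B)-\lambda_{m+1-i}(C-\eta B)\big]^2.\tag{1.2}$$
Add $\sigma VV^\top/\operatorname{tr}(V^\top BV)$ to $E(V)$, where $\sigma\ge0$. Then the residuals tend to zero for every $A$ and every starting point if and only if $\sigma\ge\sigma_*$. Moreover, $\sigma_*=0$ exactly for aligned pairs.

Section 2 contains the preliminaries, and Section 3 describes the iteration and its modifications. The threshold (1.2) is established in Section 4, and the divergent problems are constructed in Section 5. Section 6 lists what remains open.

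**Notation.** Eigenvalues $\lambda_i(\cdot)$ are in descending order. We identify $V$ with $P=VV^\top$ and write $\mathbb G$ for the manifold of orthogonal projectors of rank $\ell$, with its invariant measure. Set
$$a(P)=\operatorname{tr}(AP),\quad b(P)=\operatorname{tr}(BP),\quad c(P)=\operatorname{tr}(CP),\quad \mu=a/b,\quad f=\mu+c.$$
The minimum and maximum of $b$ on $\mathbb G$ are $\omega_B>0$ and $\Omega_B$. A matrix is *scalar* if it is a multiple of the identity. Finally,
$$Z=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad Y=\begin{bmatrix}0&1\\1&0\end{bmatrix}.$$

## 2 Preliminaries

### 2.1 Projectors and the objective

A *dominant projector* of a symmetric matrix $H$ is a maximizer of $\operatorname{tr}(HP)$ over $\mathbb G$. It projects onto an eigenspace for the $\ell$ largest eigenvalues, and it is unique if $\lambda_\ell(H)>\lambda_{\ell+1}(H)$. Put
$$K(P)=b(P)E(V)=A+b(P)C-\mu(P)B.$$
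Thus $P$ is self-consistent when it is a dominant projector of $K(P)$. The gradient of $f$ on $\mathbb G$ has norm $r(P)/b(P)$, where
$$r(P)=\|K(P)P-PK(P)\|_{\rm F}$$
is the residual. The KKT points are the zeros of $r$.

For $P,Q\in\mathbb G$, write $\Delta b=b(Q)-b(P)$, and similarly for other functions. Since $\operatorname{tr}(K(P)(Q-P))=b(Q)\Delta\mu+b(P)\Delta c$, we have the following form of an identity from [18]:
$$b(Q)\,\Delta f=\operatorname{tr}\big(K(P)(Q-P)\big)+\Delta b\,\Delta c.\tag{2.1}$$

### 2.2 Angles and spectral spread

Let $\mathcal X$ be the set of all matrices
$$X=\sum_{i=1}^p s_i(u_iu_i^\top-v_iv_i^\top),\qquad s_i\ge0,\quad\sum_{i=1}^p s_i^2=1,\tag{2.2}$$
with $u_1,v_1,\dots,u_p,v_p$ orthonormal. The nonzero eigenvalues of $Q-P$ are plus and minus the sines of the nonzero canonical angles between the two ranges [15]. There are at most $p$ such angles. Hence, with $d=\|Q-P\|_{\rm F}/\sqrt2$,
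$$Q-P\in d\,\mathcal X,\qquad \operatorname{tr}(Q(Q-P))=-\operatorname{tr}(P(Q-P))=d^2.\tag{2.3}$$

The differences $\lambda_i(H)-\lambda_{m+1-i}(H)$ form the spectral spread of Knyazev and Argentati [8]. Define
$$\operatorname{spr}(H)=\Big(\sum_{i=1}^p[\lambda_i(H)-\lambda_{m+1-i}(H)]^2\Big)^{1/2}.$$
The inequality $\operatorname{tr}(HX)\le\sum_i\lambda_i(H)\lambda_i(X)$ and the Cauchy–Schwarz inequality give
$$|\operatorname{tr}(HX)|\le\operatorname{spr}(H)\quad\text{for }X\in\mathcal X.\tag{2.4}$$

For nonscalar $H$, let $\mathcal F(H)$ consist of the matrices (2.2) in which $u_i$ and $v_i$ are the $i$th and $(m+1-i)$th members of an ordered orthonormal eigenbasis of $H$, and
$$s_i=[\lambda_i(H)-\lambda_{m+1-i}(H)]/\operatorname{spr}(H).$$
On this set $\operatorname{tr}(HX)=\operatorname{spr}(H)$. So $\operatorname{spr}$ is a seminorm, and it vanishes only on scalar matrices. Changing the sign of a basis vector does not change $X$. Therefore $\mathcal F(H)$ is a continuous image of a product of special orthogonal groups, one for each eigenspace, and is connected.

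## 3 Self-consistent-field iteration and its modifications

**Algorithm 3.1.** SCF iteration with level shift $\sigma\ge0$

Given $P_0\in\mathbb G$, for $k=0,1,\dots$ let $P_{k+1}$ be any dominant projector of $K(P_k)+\sigma P_k$.

We make three comments.

1. The case $\sigma=0$ is [19, Algorithm 3.1] without its stopping test. We call it the *plain* iteration.

2. The plain iteration is governed by a map of the plane, a viewpoint also used in [13]. For $\theta\in\mathbb R^2$ set
$$T_A(\theta)=A+\theta_1C-\theta_2B,\qquad\vartheta_A(P)=(b(P),\mu(P)).$$
Let $\Pi_A(\theta)$ be the dominant projector of $T_A(\theta)$ wherever it is unique, and let $G_A=\vartheta_A\circ\Pi_A$. Then $\vartheta_A(P_{k+1})=G_A(\vartheta_A(P_k))$.

3. A *smooth mixing rule* replaces $\theta^{k+1}=G_A(\theta^k)$ by
$$\theta^{k+1}=\Psi\big(\theta^k,\dots,\theta^{k-n};\,G_A(\theta^k),\dots,G_A(\theta^{k-n})\big).\tag{3.1}$$
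Here $\Psi$ is independent of $A$, is $C^1$ near each point $(\theta,\dots,\theta)$ with $\theta_1>0$, and maps that point to $\theta$. We require that the sum $L(\theta)$ of its derivatives there with respect to the last $n+1$ arguments be nonsingular. This includes damping of the traces or of $E(V)$ by a fixed factor, with or without momentum.

Let $P$ be a KKT point. Choose an orthonormal basis in which $P=\operatorname{diag}(I_\ell,0)$ and $K(P)=\operatorname{diag}(\tau_1,\dots,\tau_m)$. The tangent vectors at $P$ are
$$\dot P=\begin{bmatrix}0&W^\top\\W&0\end{bmatrix},\qquad W=(W_{ji})_{i\le\ell<j}.$$
Define self-adjoint operators $\mathcal D$ and $\mathcal Q$ by
$$\langle W,\mathcal DW\rangle=\sum_{i\le\ell<j}(\tau_i-\tau_j)W_{ji}^2,\qquad\langle W,\mathcal QW\rangle=\operatorname{tr}(B\dot P)\operatorname{tr}(C\dot P).$$
Then $P$ is self-consistent if and only if $\mathcal D\succeq0$. The next lemma specializes the linearizations of [1, 5].

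**Lemma 3.1.** *The following statements hold at a KKT point $P$.*

1. *The Hessian of $f$ is $-2(\mathcal D-\mathcal Q)/b(P)$.*
2. *If $\mathcal D+\sigma I\succ0$, then $P$ is a fixed point of Algorithm 3.1, with derivative $(\mathcal D+\sigma I)^{-1}(\mathcal Q+\sigma I)$. This derivative has an eigenvalue less than $-1$ if $\mathcal D+\mathcal Q+2\sigma I$ has a negative eigenvalue.*
3. *If $\mathcal D-\mathcal Q\succ0$ and $\mathcal D+\mathcal Q+2\sigma I\succ0$, then $P$ is an attracting fixed point.*

*Proof.* If $Q$ projects onto the range of $[I,\ W^\top]^\top$, then $\operatorname{tr}(K(P)(Q-P))=-\langle W,\mathcal DW\rangle+o(\|W\|^2)$. Item 1 follows from (2.1).

At a KKT point $\dot\mu=-\dot c$, so $\dot K=\dot b\,C+\dot c\,B$. The lower left block of $\dot K+\sigma\dot P$ is therefore $(\mathcal Q+\sigma I)W$, and first-order perturbation of the dominant projector gives the derivative. The remaining claims follow from the Rayleigh quotient of the definite pencil $(\mathcal Q+\sigma I,\mathcal D+\sigma I)$. In item 3, adding the two hypotheses shows that $\mathcal D+\sigma I\succ0$. □

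## 4 Global convergence for every $A$

**Lemma 4.1.** *We have $\operatorname{tr}(BX)\operatorname{tr}(CX)\ge-\sigma_*$ for all $X\in\mathcal X$, and $\sigma_*=0$ if and only if $(B,C)$ is aligned. If $\sigma_*>0$, the infimum in (1.2) is attained at some $\eta>0$, and there is $X\in\mathcal F(C-\eta B)$ with*
$$\operatorname{tr}(CX)=\frac\nu2,\qquad\operatorname{tr}(BX)=-\frac\nu{2\eta},\qquad\text{where }\nu=\operatorname{spr}(C-\eta B).\tag{4.1}$$

*Proof.* The first claim follows from (2.4) and the inequality $-xy\le(y-\eta x)^2/(4\eta)$.

Consider $\operatorname{spr}(C-tB)^2/(4t)$ for $t>0$. It tends to zero as $t\to\infty$ if $B$ is scalar, and as $t\to0$ if $C$ is scalar. For the other aligned pairs it vanishes at some $t$. If the pair is not aligned, it is positive and tends to infinity at both ends, so it has a positive minimum at some $\eta$.

In the last case, let $X\in\mathcal F(C-tB)$. Minimality and (2.4) give
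$$\frac{\operatorname{tr}((C-tB)X)}{\sqrt t}\ge\frac\nu{\sqrt\eta}\ge\frac{\operatorname{tr}((C-\eta B)X)}{\sqrt\eta},$$
and hence
$$(\sqrt\eta-\sqrt t)\operatorname{tr}\big((C+\sqrt{t\eta}\,B)X\big)\ge0.$$
Let $t\to\eta$ from each side, along subsequences on which the eigenbases converge. We find that $\operatorname{tr}((C+\eta B)X)$ takes a nonnegative and a nonpositive value on the connected set $\mathcal F(C-\eta B)$. So it vanishes at some $X$ in that set. Together with $\operatorname{tr}((C-\eta B)X)=\nu$, this is (4.1). □

**Theorem 4.2.** *Let $1\le\ell<m$ and $\sigma\ge0$. Let $B$ be symmetric positive definite and $C$ symmetric.*

1. *Suppose $\sigma\ge\sigma_*$. For every symmetric $A$ and every sequence of Algorithm 3.1, $f(P_k)$ is nondecreasing and $r(P_k)\to0$. Every accumulation point $P$ is a dominant projector of $K(P)+\sigma P$. If $\sigma>\sigma_*$, the whole sequence converges.*
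2. *Suppose $\sigma<\sigma_*$. There are a symmetric $A$ and $P,Q\in\mathbb G$, neither of them a KKT point, such that the only sequence starting at $P$ is $P,Q,P,Q,\dots$.*

*Proof.* Put $H_k=K(P_k)+\sigma P_k$, $t_k=\operatorname{tr}(H_k(P_{k+1}-P_k))\ge0$, and $d_k=\|P_{k+1}-P_k\|_{\rm F}/\sqrt2$. By (2.1), (2.3) and Lemma 4.1,
$$b(P_{k+1})[f(P_{k+1})-f(P_k)]\ge t_k+(\sigma-\sigma_*)d_k^2.\tag{4.2}$$
If $\sigma\ge\sigma_*$, then $f(P_k)$ increases to a limit $f_\infty$ and $t_k\to0$. Now $t_k$ is the value at $P_k$ of the continuous function
$$P\mapsto\max_{Q\in\mathbb G}\operatorname{tr}\big((K(P)+\sigma P)(Q-P)\big).$$
So each accumulation point $P$ is a dominant projector of $K(P)+\sigma P$. In particular it commutes with $K(P)$, and compactness gives $r(P_k)\to0$.

For $\sigma>\sigma_*$ we use the argument of [10]. Since $H_k$ commutes with $P_{k+1}$, we have $r(P_k)=O(d_k)$. Let $e_k=f_\infty-f(P_k)$. If some $e_k=0$, the sequence is eventually constant by (4.2). Otherwise, the Łojasiewicz inequality for the analytic function $f$ on the compact manifold $\mathbb G$ gives $e_k^{1-s}=O(r(P_k))$ for some $s\in(0,1)$. By (4.2),
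$$e_k^s-e_{k+1}^s\ge s\,e_k^{s-1}(e_k-e_{k+1})\ge\mathrm{const}\cdot d_k$$
with a positive constant. Thus $\sum d_k<\infty$, which proves item 1.

For item 2, take $\eta,\nu,X$ from Lemma 4.1, so that $\sigma_*=\nu^2/(4\eta)$, and let $0<\varepsilon<1$. On each plane with basis $(u_i,v_i)$ define
$$P=\tfrac12\Big(I-\varepsilon s_iZ+\sqrt{1-\varepsilon^2s_i^2}\,Y\Big),\qquad Q=\tfrac12\Big(I+\varepsilon s_iZ+\sqrt{1-\varepsilon^2s_i^2}\,Y\Big).$$
On the orthogonal complement of these planes, let both be $0$ if $\ell=p$ and $I$ otherwise. Then $P,Q\in\mathbb G$, $Q-P=\varepsilon X$, and $PQ\ne QP$. Also
$$H:=C-\eta B=\tfrac\nu2X+M,$$
where $M$ acts as a scalar on each plane and so commutes with $P$ and $Q$. Set
$$A=(\sigma_*-\sigma)Q-\sigma P-b(P)H+\xi I,$$
with $\xi$ chosen so that $a(P)=\eta\,b(P)^2$. By (4.1), $\Delta b=-\varepsilon\nu/(2\eta)$. By (2.3),
$$a(Q)-a(P)=\sigma_*\varepsilon^2-\varepsilon\nu\,b(P)=\eta\,[b(Q)^2-b(P)^2].$$
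Hence $\mu=\eta b$, and so $K=A+bH$, at both $P$ and $Q$. Since $\Delta b\,H=-\sigma_*(Q-P)+\Delta b\,M$, we obtain
$$K(P)+\sigma P=(\sigma_*-\sigma)Q+\xi I,\qquad K(Q)+\sigma Q=(\sigma_*-\sigma)P+\xi I+\Delta b\,M.$$
Choose $\varepsilon$ so small that $2|\Delta b|\,\|M\|_2<\sigma_*-\sigma$. The unique dominant projectors of these two matrices are then $Q$ and $P$. A KKT point commutes with every spectral projector of its shifted matrix. As $PQ\ne QP$, neither point is a KKT point. □

We do not claim that the cycle in item 2 is attracting. Still, no fixed fraction of $\sigma_*$ guarantees convergence from almost every starting point, as the following example shows.

**Example 4.1.** Let $m=2$, $\ell=1$, $\kappa>1$, and
$$A=\operatorname{diag}(0,t),\qquad B=\operatorname{diag}(1,\kappa),\qquad C=\operatorname{diag}(1,0).$$
Then $\sigma_*=\kappa-1$. Algorithm 3.1 exchanges the two coordinate axes provided that the eigenvalue gaps $g_1=t-1-\sigma$ and $g_2=\kappa-t/\kappa-\sigma$ are positive. For $\sigma<\sigma_*$, choose $t$ so that
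$$g_1=\kappa g_2=(\kappa+1)(\sigma_*-\sigma)/2.$$
All three traces are stationary at the axes, so the multiplier of the cycle is $\sigma^2/(g_1g_2)$. The cycle is therefore attracting whenever
$$\sigma<\frac{1+\kappa}{(1+\sqrt\kappa)^2}\,\sigma_*,$$
and this fraction tends to $1$ as $\kappa\to\infty$.

## 5 Divergence for the general case

Throughout this section $m\ge3$ and $(B,C)$ is not aligned. We first find a plane on which $B$ and $C$ vary in opposite directions. We then use $A$ to confine the iteration near that plane.

**Lemma 5.1.** *There are $S\in\mathbb R^{m\times2}$ with $S^\top S=I_2$ and numbers $\beta,\gamma>0$ such that $S^\top BS-\beta Z$ and $S^\top CS+\gamma Z$ are scalar.*

*Proof.* Say that a matrix is scalar on a subspace if its compression to that subspace is scalar. It suffices to find $\eta>0$ and a plane on which $U_\eta=C+\eta B$ is scalar but $B$ is not.

Suppose that there are none. Then $B$ is scalar on every eigenspace of every $U_\eta$. As $B$ is not scalar, no $U_\eta$ is scalar. We show that $B\in\operatorname{span}\{I,U_\eta\}$ for some $\eta>0$. For unit vectors $x_i$, write $B_{ij}=x_i^\top Bx_j$.

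Assume first that some $U_\eta$ has at least three distinct eigenvalues. Take unit eigenvectors $x_1,x_2,x_3$ for any three of them, $t_1>t_2>t_3$. Choose $\psi\in(0,\pi/2)$ with $t_2=t_1\cos^2\psi+t_3\sin^2\psi$. Then $U_\eta$, and hence $B$, is scalar on both planes $\operatorname{span}\{x_2,\ x_1\cos\psi\pm x_3\sin\psi\}$. It follows that
$$B_{12}=B_{13}=B_{23}=0,\qquad B_{22}=B_{11}\cos^2\psi+B_{33}\sin^2\psi.$$
So $B$ preserves the eigenspaces of $U_\eta$, and any three of the points $(t_i,B_{ii})$ are collinear. Thus $B$ is an affine function of $U_\eta$.

Otherwise every $U_\eta$ has exactly two eigenspaces. If both eigenspaces of $U_1$ have dimension at least two, take any orthonormal $x_1,x_2$ in one and $x_3,x_4$ in the other. The planes $\operatorname{span}\{x_1\pm x_3,\ x_2+x_4\}$ give $B_{13}=0$, and so $B\in\operatorname{span}\{I,U_1\}$.

If instead one eigenspace is spanned by a vector $x$, then, modulo scalar matrices, $U_1=t\,xx^\top$ and $B=xu^\top+ux^\top$ for some $t$ and $u$. Since $m\ge3$, the matrix $U_2=U_1+B$ has three distinct eigenvalues unless $u$ is parallel to $x$. Hence again $B\in\operatorname{span}\{I,U_1\}$.

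In all cases $C=-\eta'B+\xi I$ for some real $\eta'$ and $\xi$. We have $\eta'>0$ because the pair is not aligned. Then $U_{\eta'}$ is scalar, a contradiction. □

Choose orthonormal coordinates $\mathbb R^m=\mathbb R^{\ell-1}\oplus\mathbb R^2\oplus\mathbb R^{m-\ell-1}$ whose two middle basis vectors are the columns of $S$. Define
$$P(\varphi)=I_{\ell-1}\oplus\tfrac12(I_2+Z\sin\varphi+Y\cos\varphi)\oplus0,\qquad \Lambda=\operatorname{diag}(I_{\ell-1},0_2,-I_{m-\ell-1})-\tfrac{\ell-1}{\ell}I.$$
Then $\operatorname{tr}(\Lambda P)\le0$ on $\mathbb G$, with equality exactly on the circle $\Gamma=\{P(\varphi)\}$. Put $P^\circ=P(\pi/3)$, $b^\circ=b(P^\circ)$ and $\alpha=\beta\gamma$. For $\delta>0$ and $N\ge0$, set
$$A_N=\delta P^\circ-b^\circ C+\xi I+N\Lambda,\tag{5.1}$$
where $\xi$ is determined by $\operatorname{tr}(A_0P^\circ)=0$. With $y=\sin\varphi-\sqrt3/2$, we have on $\Gamma$, for every $N$,
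$$b=b^\circ+\beta y,\qquad c=c(P^\circ)-\gamma y,\qquad a=b^\circ\gamma y-\delta\sin^2\frac{\varphi-\pi/3}{2}.\tag{5.2}$$

In the $\theta$-plane we use the coordinates
$$w=\gamma(\theta_1-b^\circ)+\beta\theta_2,\qquad z=\gamma(\theta_1-b^\circ)-\beta\theta_2,$$
centered at $\theta^\circ=(b^\circ,0)$. Up to a scalar matrix,
$$S^\top T_{A_0}(\theta)S=\Big(\frac{\sqrt3\,\delta}4-w\Big)Z+\frac\delta4Y.\tag{5.3}$$
Its dominant eigenvector corresponds to $\varphi=\arctan(\sqrt3-4w/\delta)$. For this angle put $\Pi_\infty(\theta)=P(\varphi)$, and let $G_\infty=\vartheta_{A_0}\circ\Pi_\infty$.

**Lemma 5.2.** *The map $G_\infty$ sends the line $w=0$ to $\theta^\circ$, and in the coordinates $(w,z)$,*
$$DG_\infty(\theta^\circ)=\operatorname{diag}(-\alpha/\delta,\ 0).\tag{5.4}$$
*For small $\delta$, it has an attracting two-cycle whose basin is $\{w\ne0\}$. The values of $\Pi_\infty$ at the two points of the cycle do not commute.*

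*Proof.* At $w=0$ we have $\varphi=\pi/3$, $dy/dw=-1/(2\delta)$, $db=\beta\,dy$ and $d\mu=\gamma\,dy$. This proves the first two claims.

The map $G_\infty$ depends only on $w$, and its $w$-component is $g(w)=\alpha y+\beta a/b$. For $|\varphi|<\pi/2$,
$$|y|=2\Big|\sin\frac{\varphi-\pi/3}2\Big|\cos\frac{\varphi+\pi/3}2\ge2\sin^2\frac{\varphi-\pi/3}2.$$
So $ay\ge0$ if $\delta\le2b^\circ\gamma$. Moreover, $y$ is a fixed, strictly decreasing function of $w/\delta$ with a simple zero at $0$. Hence there is $\rho>0$, independent of $\delta$, such that
$$w\,g(w)<0,\qquad|g(w)|\ge\alpha|y|\ge\rho\min\{1,|w|/\delta\}\quad\text{for }w\ne0.$$

For $\delta\le\rho/2$, the map $g$ therefore exchanges the half-lines $[\rho,\infty)$ and $(-\infty,-\rho]$, and every nonzero orbit reaches them. On these half-lines $d\varphi/dw=O(\delta)$ uniformly, while $dg/d\varphi$ is bounded independently of $\delta$. Thus $|g'|\le1/2$ there for small $\delta$, and $g\circ g$ is a contraction of each half-line. This gives the cycle. Its two angles are distinct and lie in $(-\pi/2,\pi/2)$, so the projectors do not commute. □

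**Lemma 5.3.** *Fix $\delta>0$ and a compact set in $\mathbb R^2$. For large $N$, the maps $\Pi_{A_N}$ and $G_{A_N}$ are defined near this set, and they converge on it to $\Pi_\infty$ and $G_\infty$ in $C^1$ as $N\to\infty$.*

*Proof.* We use Kato's reduction process [7]. For small $|h|$, the spectrum of $\Lambda+hT_{A_0}(\theta)$ consists of separated clusters of sizes $\ell-1$, $2$ and $m-\ell-1$. Their spectral projectors are analytic in $(h,\theta)$.

Project $S$ onto the middle invariant subspace and orthonormalize it. In this basis the middle block is $-\frac{\ell-1}{\ell}I_2+h\widetilde T(h,\theta)$, where $\widetilde T$ is analytic and $\widetilde T(0,\theta)=S^\top T_{A_0}(\theta)S$. By (5.3), the eigenvalues of $\widetilde T$ are distinct for small $|h|$.

The top cluster and the dominant eigenvector of $\widetilde T$ thus define an analytic map $\Pi(h,\theta)\in\mathbb G$. It equals $\Pi_{A_N}$ at $h=1/N$ and $\Pi_\infty$ at $h=0$. The function $\operatorname{tr}(\Lambda\Pi(h,\theta))$ is nonpositive for both signs of $h$ and vanishes at $h=0$. It is therefore divisible by $h^2$. So $N\operatorname{tr}(\Lambda\Pi_{A_N})\to0$ in $C^1$, and the claim for $G_{A_N}$ follows. □

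**Lemma 5.4.** *Fix $\delta>0$. There is $R$ such that, whenever $N\ge0$ and $\|A-A_N\|_2\le1$, every plain SCF sequence satisfies $|\mu(P_k)|\le R$ for all large $k$.*

*Proof.* Let $M$ bound $|\Delta b\,\Delta c|$ on $\mathbb G\times\mathbb G$. Let $P_*$ be a global maximizer and $e_k=f(P_*)-f(P_k)$. Using (2.1) twice, and the maximality of $P_{k+1}$, we get
$$b(P_{k+1})(e_k-e_{k+1})\ge\operatorname{tr}\big(K(P_k)(P_*-P_k)\big)-M\ge b(P_*)e_k-2M.$$
Thus $e_{k+1}\le(1-\omega_B/\Omega_B)e_k+2M/\omega_B$, and $\limsup e_k\le2M\Omega_B/\omega_B^2$. The term $N\Lambda$ can only decrease $f$, and it does not change $f(P^\circ)$. So $f(P_*)$ is bounded independently of $N$. Now use $\mu=f-c$. □

**Lemma 5.5.** *There is an open dense set $\mathcal A$ of symmetric matrices such that the following statements hold for $A\in\mathcal A$.*

1. *If $I,B,C$ are linearly dependent, then $G_A$ is defined everywhere and is an analytic function of $w$ alone.*
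2. *Otherwise, $G_A$ is defined and analytic outside a finite set, and $\det DG_A\not\equiv0$.*

*Proof.* The conditions imposed on $A$ below are semialgebraic. It therefore suffices to verify them for almost every $A$.

The symmetric matrices with a multiple eigenvalue form an algebraic set $\Sigma$ of codimension two. By counting dimensions, almost every translate of a fixed line misses $\Sigma$, and almost every translate of a fixed plane meets it in finitely many points.

In the dependent case, $C+(\gamma/\beta)B$ is scalar. So $T_A(\theta)=A+b^\circ C-(w/\beta)B$ up to a scalar matrix, and item 1 follows.

For item 2, it remains to show that $DG_A(1,0)$ is nonsingular for almost every $A$. Let $P=\Pi_A(1,0)$. In an eigenbasis of $A+C$, with eigenvalues $\lambda_i$, we have for every symmetric $H$
$$d\operatorname{tr}(H\Pi_A)=2\sum_{i\le\ell<j}\frac{H_{ji}(C_{ji}\,d\theta_1-B_{ji}\,d\theta_2)}{\lambda_i-\lambda_j}.$$
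Thus the Jacobian of $(c,-b)\circ\Pi_A$ is a Gram matrix of the blocks $(I-P)CP$ and $-(I-P)BP$. Taking $H=A+C$ gives $da=-dc$, so $d\mu=-(dc+\mu\,db)/b$. Hence $DG_A(1,0)$ is nonsingular whenever these two blocks are linearly independent.

By Brickman's theorem [3], the set $\{(x^\top Bx,x^\top Cx):\|x\|_2=1\}$ is convex for $m\ge3$. Here it is not contained in a line, so it has positive area. Sard's theorem then gives a unit vector $x$ for which $x,Bx,Cx$ are independent. Complete $x$ to an orthonormal basis $x,u,v$ of their span. Since $m\ge3$, some $P\in\mathbb G$ has $x$ in its range and $u,v$ in its kernel, or the reverse. The two blocks are independent at this $P$, and by analyticity at almost every $P$. Orthogonal invariance of Lebesgue measure shows that the dominant projector of $A+C$ is such a point for almost every $A$. □

**Theorem 5.6.** *Let $m\ge3$ and $1\le\ell<m$. Let $B$ be symmetric positive definite and $C$ symmetric, and suppose that $(B,C)$ is not aligned. There is a nonempty open set $\mathcal U$ of symmetric matrices such that the following statements hold for every $A\in\mathcal U$.*

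1. *There is exactly one self-consistent point $P_*\in\mathbb G$. It is the unique global maximizer, the Hessian there is negative definite, and $\lambda_\ell(K(P_*))>\lambda_{\ell+1}(K(P_*))$.*
2. *The plain iteration has a two-cycle containing no KKT point. Every plain SCF sequence tends either to this cycle or to $P_*$. For almost every $P_0$ it tends to the cycle.*
3. *There are $\sigma_0>0$ and a local maximizer $\widehat P$ that is not self-consistent, with the following properties. For $0\le\sigma\le\sigma_0$, the derivative of Algorithm 3.1 at $P_*$ has an eigenvalue less than $-1$. For $\sigma\ge\sigma_0$, the point $\widehat P$ is an attracting fixed point.*

*If a smooth mixing rule is given in advance, $\mathcal U$ can be chosen so that, in addition:*

4. *The linearization of (3.1) at $\vartheta_A(P_*)$ has spectral radius greater than one.*

*Proof.* We choose first $\delta\le\alpha/2$ small, then $N$ large, and then a small open ball about $A_N$. The set $\mathcal U$ is the intersection of this ball with $\mathcal A$.

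*The orbits.* Let $\mathcal R$ be a compact rectangle whose interior contains $[\omega_B,\Omega_B]\times[-R,R]$ and the closure of $G_\infty(\mathbb R^2)$. By Lemma 5.3, $G_A$ can be made arbitrarily $C^1$-close to $G_\infty$ on $\mathcal R$. In particular $G_A(\mathcal R)\subset\mathcal R$. By Lemma 5.4, every sequence $\vartheta_A(P_k)$ enters $\mathcal R$.

Use the maximum norm in the coordinates $(w,z)$. Take a square $\mathcal S\subset\mathcal R$ about $\theta^\circ$ on which $DG_\infty$ is within $1/4$ of (5.4). We may assume that $DG_A$ is within $1/2$ of (5.4) there.

Choose $\varepsilon>0$ so that $G_\infty$ maps $\mathcal R\cap\{|w|\le\varepsilon\}$ into the interior of $\mathcal S$. The compact set $\mathcal R\cap\{|w|\ge\varepsilon\}$ lies in the basin of the attracting cycle of Lemma 5.2. The cycle and both of these properties persist under $C^1$-small perturbations. So an orbit of $G_A$ in $\mathcal R$ either tends to the perturbed cycle or eventually lies in
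$$\mathcal N=\{\theta:\ G_A^k(\theta)\in\mathcal S\text{ for all }k\ge0\}.$$
The two projectors of the perturbed cycle still do not commute. Hence, as in Theorem 4.2, neither is a KKT point.

Let $(\Delta w,\Delta z)$ be the difference of two distinct points of $\mathcal N$. If $|\Delta w|\ge|\Delta z|$, the difference of their images satisfies
$$|\Delta w_+|\ge\tfrac32|\Delta w|,\qquad|\Delta z_+|\le\tfrac12|\Delta w|.$$
By induction the difference would be unbounded, which is impossible. Therefore $|\Delta w|\le|\Delta z|$ for all pairs in $\mathcal N$, and consequently $|\Delta z_+|\le\frac12|\Delta z|$. Thus $\mathcal N$ lies on a Lipschitz graph, and any two orbits in $\mathcal N$ approach each other.

A self-consistent point $P$ generates a constant SCF sequence. So $\vartheta_A(P)$ is a fixed point of $G_A$ in $\mathcal N$, and $P=\Pi_A(\vartheta_A(P))$. There is at most one such point. Since every global maximizer is self-consistent [18, Theorem 4.1], there is exactly one, $P_*$. Every sequence that does not tend to the cycle converges to $P_*$.

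*The exceptional starting points.* We pull back null sets, as in [9]. Suppose first that $I,B,C$ are independent, and let $F$ be the finite set of Lemma 5.5. The analytic map $G_A$ has rank two almost everywhere on the connected set $\mathbb R^2\setminus F$. As $G_A=\vartheta_A\circ\Pi_A$, the analytic map $\vartheta_A$ has rank two somewhere on $\mathbb G$, and hence almost everywhere. Under both maps, preimages of null sets are null. So, for almost every $P_0$, no $\vartheta_A(P_k)$ belongs to the null set $\mathcal N\cup F$.

Suppose next that $I,B,C$ are dependent. The $w$-component of $G_A$ is an analytic function $g_A(w)$ with $|g_A'|\ge3/2$ over $\mathcal S$. So $\mathcal N$ lies in a single line $w=w_*$. Neither $g_A$ nor $w\circ\vartheta_A$ is constant. Each $w(\vartheta_A(P_k))$ is therefore a nonconstant analytic function of $P_0$, and equals $w_*$ only on a null set. This proves item 2.

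*Two local maximizers.* By (5.2), on $\Gamma$ we have
$$f=c(P^\circ)+\frac{u(\varphi)}{b},\qquad u(\varphi)=-\delta\sin^2\frac{\varphi-\pi/3}2-\alpha y^2.$$
The angle $\pi/3$ is a strict maximizer. When $\delta=0$, the angle $2\pi/3$ is a nondegenerate maximizer. So for small $\delta$ there is a strict local maximizer $\widehat\varphi=2\pi/3+O(\delta)$. There $u'=ub'/b>0$, because $u<0$ and $b'<0$. Since
$$u'(\widehat\varphi)=-\frac{\sqrt3}4\delta+\alpha y(\widehat\varphi)+O(\delta^2),$$
we obtain
$$\alpha y(\widehat\varphi)\ge\frac{\sqrt3}4\delta+O(\delta^2).\tag{5.5}$$

At either maximizer, $S^\top KS$ equals $\frac D2(Z\sin\varphi+Y\cos\varphi)$ up to a scalar matrix, for some number $D$. Let $q$ be the product of the derivatives of $b$ and $c$ along $\dot P=2P'(\varphi)$, for which $\|W\|_{\rm F}=1$. By (5.3) and (5.2),
$$D=\frac{\delta}{2\cos\varphi},\qquad q=-4\alpha\cos^2\varphi=-\alpha+4\sqrt3\,\alpha y+4\alpha y^2.$$
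At $\pi/3$ we have $D=\delta$ and $q=-\alpha$. At $\widehat\varphi$ we have $D=-\delta+O(\delta^2)$ and, by (5.5), $q\ge-\alpha+3\delta+O(\delta^2)$. Define $\sigma_0$ by $2\sigma_0=\alpha-3\delta/2$. For small $\delta$, we have $D-q>0$ at both points, and
$$\begin{aligned}&D>0,\quad D+q+2\sigma_0<0&&\text{at }\pi/3,\\&D<0,\quad D+q+2\sigma_0>0&&\text{at }\widehat\varphi.\end{aligned}\tag{5.6}$$

We now pass from $\Gamma$ to $\mathbb G$. Let $\bar P$ be either of the two points, and let $f_N$ be the objective for $A_N$. Take a closed ball about $\bar P$ in $\mathbb G$ such that $\bar P$ is the only maximizer of $f_0$ on its intersection with $\Gamma$. Let $P^{(N)}$ maximize $f_N=f_0+N\operatorname{tr}(\Lambda P)/b$ on this ball. The inequality $f_N(P^{(N)})\ge f_0(\bar P)$ implies, in turn,
$$\operatorname{tr}(\Lambda P^{(N)})\to0,\qquad P^{(N)}\to\bar P,\qquad N\operatorname{tr}(\Lambda P^{(N)})\to0.$$
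So $P^{(N)}$ is a KKT point for large $N$, and $\vartheta_{A_N}(P^{(N)})\to\vartheta_{A_0}(\bar P)$.

Apply the reduction in Lemma 5.3 to $K(P^{(N)})$. The projector $P^{(N)}$ commutes with this matrix and tends to $\bar P$. Its range is therefore spanned by the top cluster and one of the two middle eigenvectors. Hence one diagonal entry of $\mathcal D$ tends to $D$, and all the others tend to $+\infty$. The operator $\mathcal Q$ stays bounded, and its corresponding diagonal entry tends to $q$. Taking Schur complements and using (5.6), we find for large $N$ that:

- at both points, $\mathcal D-\mathcal Q\succ0$;
- at the first, $\mathcal D\succ0$, and $\mathcal D+\mathcal Q+2\sigma_0I$ has a negative eigenvalue;
- at the second, $\mathcal D$ has a negative eigenvalue, and $\mathcal D+\mathcal Q+2\sigma_0I\succ0$.

Both critical points are nondegenerate, so they persist with these properties for $A$ near $A_N$. The first is self-consistent and must be $P_*$. Call the second $\widehat P$. Lemma 3.1 now completes the proof of items 1 and 3.

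*Mixing.* Let $\theta$ be a fixed point of a planar map with derivative $J$ there. Let $M_j$ and $L_j$, $0\le j\le n$, be the derivatives of $\Psi$ with respect to its two groups of arguments. Differentiating $\Psi(\theta,\dots,\theta)=\theta$ gives $\sum_jM_j=I-L(\theta)$. The linearization of (3.1) has the characteristic polynomial
$$\chi(\zeta)=\det\Big(\zeta^{n+1}I-\sum_{j=0}^n\zeta^{n-j}(M_j+L_jJ)\Big),$$
so $\chi(1)=\det L(\theta)\det(I-J)$. This polynomial is monic of degree $2n+2$. If all its roots lie in the closed unit disk, then $|\chi(1)|\le4^{n+1}$.

For $G_\infty$ at $\theta^\circ$, (5.4) gives $|\chi(1)|=|\det L(\theta^\circ)|(1+\alpha/\delta)$. As $\theta^\circ$ does not depend on $\delta$, this exceeds $4^{n+1}$ for small $\delta$. The point $\vartheta_A(P_*)$ and the derivative of $G_A$ there can be made arbitrarily close to $\theta^\circ$ and (5.4). So the strict inequality persists, which proves item 4. □

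**Remark 5.7.** Item 3 does not depend on our normalization of the shift. The matrix $E(V)+sVV^\top$ with constant $s\ge0$ corresponds to $\sigma=s\,b(P)$. Lemma 3.1 still applies, because the additional term $\dot\sigma P$ is block diagonal. By (5.5), we may assume that $b(\widehat P)>b(P_*)$. Hence, for every $s$, either $s\,b(P_*)\le\sigma_0$ and $P_*$ is unstable, or $s\,b(\widehat P)>\sigma_0$ and $\widehat P$ is attracting.

**Remark 5.8.** The plain iteration is unchanged when $A$ and $C$ are divided by the same positive number. After division by $N$, the problems (5.1) tend to the pure trace ratio problem with data $(\Lambda,B,0)$. Thus, for $m\ge3$ and every nonscalar $B$, divergence from almost every starting point occurs arbitrarily close to a problem covered by [20].

## 6 Concluding remarks and future research

The plain SCF iteration for (1.1) drives the residual to zero for every $A$ and every starting point exactly when $(B,C)$ is aligned. The hypothesis of [19, Theorem 4.3] therefore admits no essential weakening that leaves $A$ arbitrary. For the other pairs, the least normalized shift that restores this property is $\sigma_*$. When $m\ge3$, no constant shift makes the self-consistent solution attracting without admitting a non-self-consistent attractor on the problems of Theorem 5.6. These are worst-case results, and they do not conflict with the fast convergence on random data reported in [19].

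Three questions remain:

1. What is the least shift that gives convergence from almost every starting point, for a given pair and every $A$? It is at most $\sigma_*$, and Example 4.1 shows that its ratio to $\sigma_*$ can approach one.
2. Which pairs give convergence from almost every starting point when $m=2$? Theorem 4.2 covers this dimension, but Lemma 5.1 fails in it.
3. Is there an analogue of Theorem 5.6 for adaptively chosen shifts, or for Anderson acceleration [13]? Neither is covered here. The Anderson weights are not smooth at a solution.
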